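\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Interaction Matters Logarithmically:\\ A Note on the Round Complexity of Stable Two-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{liang} identified the off-diagonal interaction term of a zero-sum game as the cause of slow convergence to stable Nash equilibria. We determine how much of this curse remains when an algorithm may measure the interaction, through parallel queries or higher derivatives. Suppose that the players have condition numbers $\kappa_\theta,\kappa_\omega\ge2$, that the smaller player has a large dimension $n$, and that the interaction is arbitrary. Then the optimal number of rounds of queries is $\Theta(\sqrt{\kappa_\theta\kappa_\omega}\,\log n\,\log(1/\epsilon))$. The upper bound uses $O(n)$ gradients per round. The lower bound allows $\exp(n^{1/4})$ queries per round, each returning all derivatives. Randomness is essential: deterministic algorithms with polynomial batches need $\Omega((n/\log n)^{1/4})$ rounds, even when $\kappa_\theta=\kappa_\omega=2$. For games with a Lipschitz Hessian we also find the dimension-free cost of reaching the region of quadratic convergence, which grows as the squared logarithm of the Lipschitz constant.
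\end{abstract}

\section{Introduction}

This note concerns the best possible non-asymptotic convergence rate for the two-player zero-sum game
\begin{equation*}
\min_{\theta\in\R^p}\max_{\omega\in\R^q}U(\theta,\omega).
\end{equation*}
Write $z=(\theta,\omega)$ and $g=(\nabla_\theta U,-\nabla_\omega U)$, and denote the blocks of second derivatives by
\[
A=\nabla_{\theta\theta}U,\qquad B=-\nabla_{\omega\omega}U,\qquad C=\nabla_{\theta\omega}U .
\]
In their study of Generative Adversarial Networks, \citet{liang} call an equilibrium \emph{stable} if $A,B\succ0$, and call $C$ the \emph{interaction term}. They compare Simultaneous Gradient Ascent (SGA) with gradient descent for a single player. If $A$ and $B$ have condition number $\kappa$, the latter moves from distance $r$ to distance $\epsilon$ in $T_{\rm GD}=\kappa\log(r/\epsilon)$ steps. The cost of SGA also grows quadratically with $\|C\|$, an effect they name the curse of the interaction term.

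For methods that evaluate one gradient at a time, the curse is now understood. In high dimension the optimal cost grows linearly in $\|C\|$ once the interaction dominates \citep{ibrahim,zhang,kovalev}, and \citet{podlipnova} give the exact dependence on all three blocks. We see two questions that this theory leaves open:
\begin{itemize}
\item \textbf{Does the curse disappear once the interaction can be measured?} \quad Competitive gradient descent \citep{schafer} and Newton-type methods evaluate $C$, and a batch of $\min(p,q)+1$ gradients approximates it. One might hope that such methods run at a speed set by $A$ and $B$ alone. The global guarantees that we know for second-order and quasi-Newton methods still depend polynomially on $\|C\|$ or on a Lipschitz constant of the Hessian \citep{ms12,jiang,chen,li}.
\item \textbf{What do the diagonal blocks say about the interaction?} \quad If $A=B=0$, the game is bi-linear up to linear terms. If $A$ and $B$ are merely bounded, $C$ may vary from point to point, and it is not clear how far a measurement of $C$ can be trusted.
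\end{itemize}

We answer both questions. Let $n=\min(p,q)$.
\begin{itemize}
\item \textbf{Randomized case: the curse is exactly logarithmic.} \quad With no bound on the interaction, the optimal number of rounds of queries is $\Theta(T_{\rm GD}\log n)$. Thus the dependence on $\|C\|$ can be removed, but no algorithm has a rate that depends only on $A$ and $B$. The reason is that the interaction can drift by the size of the diagonal blocks, and no more, each time the length scale doubles. About $\log n$ scales are invisible to an algorithm.
\item \textbf{Deterministic case: smoothness must replace randomness.} \quad On the same class, deterministic algorithms need polynomially many rounds in $n$. If the Hessian is Lipschitz, a single Hessian evaluation restores a logarithmic rate, with the Lipschitz constant in the role of $n$. This rate is again optimal.
\end{itemize}

Section~\ref{sec:rand} states the main theorem and explains its two halves. Section~\ref{sec:det} treats deterministic algorithms. All proofs are in Appendix~\ref{sec:proofs}. Throughout, $c$ and the constants in $O,\Omega,\Theta$ are absolute, $c_0>0$ is a sufficiently small absolute constant, and $B_2(z,r)$ is a closed Euclidean ball.

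\section{Randomized Case: A Logarithmic Curse}\label{sec:rand}

We impose the Hessian bounds of \citet[Theorem 1]{liang} on the whole space, and record the size of each block separately.

\begin{asmp}[Stable Game]\label{a:stable}
$U$ is twice continuously differentiable, and at every point
\[
\mu_\theta I\preceq A\preceq\ell I,\qquad \mu_\omega I\preceq B\preceq\ell I,\qquad \|C\|\le L,
\]
where $0<\mu_\theta,\mu_\omega\le\ell/2$ and $\ell\le L\le\infty$. The unique Nash equilibrium satisfies $\|z_*\|\le r$.
\end{asmp}

A common upper bound $\ell$ can always be arranged by rescaling one player. Put
\[
\kappa_\theta=\ell/\mu_\theta,\qquad\kappa_\omega=\ell/\mu_\omega,\qquad\kappa=\sqrt{\kappa_\theta\kappa_\omega},\qquad\mu=\min(\mu_\theta,\mu_\omega),
\]
so that $g$ is $\mu$-strongly monotone and $2\le\ell/\mu\le\kappa^2$.

\begin{defn}[Rounds]
An algorithm with batch size $m$ knows the parameters of the class. In each round it selects at most $m$ points, based on earlier answers and its random seed, and receives the value of $U$ and all existing derivatives at these points. It has \emph{accuracy $\epsilon$} if, on every game of the class, its output lies in $B_2(z_*,\epsilon)$ with probability at least $2/3$.
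\end{defn}

An iteration of SGA, Optimistic Mirror Descent or Consensus Optimization takes one round, and an iteration of the Predictive Method takes two. Implicit Updates are covered once the rounds spent on the implicit equation are counted.

\begin{thm}[Optimal Number of Rounds]\label{thm:main}
Let $\epsilon\le c_0r$, $\kappa\log(r/\epsilon)\le n^{c_0}$ and $32n\le m\le\exp(n^{1/4})$. Under Assumption~\ref{a:stable}, the smallest number of rounds in which a randomized algorithm attains accuracy $\epsilon$ is
\[
\Theta\left(\sqrt{\kappa_\theta\kappa_\omega}\;\min\Big\{\frac L\ell,\ \log n\Big\}\,\log\frac r\epsilon\right).
\]
The upper bound is attained with gradients alone. The lower bound holds for $C^\infty$ games.
\end{thm}

\begin{remark}
For $L\le\ell\log n$ the bound equals $(L/\sqrt{\mu_\theta\mu_\omega})\log(r/\epsilon)$, the optimal rate of sequential gradient methods. In this range neither parallelism nor higher derivatives help. At $L\asymp\ell\log n$ the cost stops growing. For $L=\infty$ and $\kappa_\theta=\kappa_\omega$ it is $\Theta(T_{\rm GD}\log n)$.

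The logarithm is caused by nonlinear interaction. If $C$ is constant, then $n+1$ simultaneous gradients reveal it, and for $\kappa_\theta=\kappa_\omega$ a further $O(\sqrt\kappa\log(r/\epsilon))$ rounds suffice \citep{borodich}. In particular, quadratic games cannot give the lower bound.
\end{remark}

\subsection{Why a Logarithm Suffices}

For $\bar C\in\R^{p\times q}$ let $K_{\bar C}=\left[\begin{smallmatrix}0&\bar C\\-\bar C^T&0\end{smallmatrix}\right]$. We call $\bar C$ a \emph{$(\Lambda,s)$-model} on a set $\mathcal B$ if
\begin{equation}\label{e:model}
\|g(z')-g(z)-K_{\bar C}(z'-z)\|\le\Lambda\max\{\|z'-z\|,s\}\qquad\text{for all }z,z'\in\mathcal B .
\end{equation}
That is, after subtracting $\theta^T\bar C\omega$, the game is $\Lambda$-smooth down to resolution $s$. The three lemmas below are stated under Assumption~\ref{a:stable}, and none of them involves $L$.

\begin{lem}[Diagonal Blocks Control the Interaction]\label{lem:model}
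Let $\mathcal B=B_2(z_0,R)$.
\begin{enumerate}
\item[(a)] For $0<s\le R$ there is a $(\Lambda,s)$-model on $\mathcal B$ with $\Lambda=c\,\ell\log(2nR/s)$.
\item[(b)] If $\nabla^2U$ is $\rho$-Lipschitz, then $C(z_0)$ is a $(\Lambda,0)$-model on $\mathcal B$ with $\Lambda=c\,\ell\log(2+\rho R/\ell)$.
\end{enumerate}
\end{lem}

The dyadic argument behind this lemma goes back to \citet{zygmund}. Part (a) is a counterpart, for games, of the logarithmic distance between quasi-linear and linear maps in the theory of twisted Hilbert spaces \citep{kalton}.

\begin{lem}[Measuring the Interaction]\label{lem:estimate}
Let $\bar C$ be an unknown $(\Lambda,s)$-model on $B_2(z_0,2R)$, with $s\le R/\sqrt n$. One round of $32n$ random gradient queries yields $\widehat C$ with $\|\widehat C-\bar C\|\le15\Lambda$, with probability at least $1-(16n+2)e^{-n/2}$.
\end{lem}

Given a model, we combine two of the dynamics analyzed by \citet{liang}. The update is implicit in the known bi-linear part and predictive in the remainder:
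\begin{equation}\label{e:step}
w_t=z_t-\eta(I+\eta K_{\widehat C})^{-1}g(z_t),\qquad z_{t+1}=z_t-\eta\,g(w_t).
\end{equation}

\begin{lem}[Exponential Convergence Given a Model]\label{lem:solve}
Let $\|z_0-z_*\|\le R$ and $\Lambda\ge\ell$. Suppose that a $(\Lambda,s)$-model on $B_2(z_0,60R)$ is known, with $0\le s\le(\mu/\Lambda)^{27}R$. Then a deterministic method finds a point of $B_2(z_*,R/2)$ with $O(\Lambda/\sqrt{\mu_\theta\mu_\omega})$ gradient queries.
\end{lem}

This lemma is assembled from known tools. The step \eqref{e:step} is a hybrid proximal extragradient step \citep{solodov} with an approximate Jacobian, as in \citet{jiang}. Unequal condition numbers are handled by the partial conjugate of \citet{kovalev}, the acceleration of \citet{ms13}, and recursive regularization \citep{allenzhu,lan}. We give a full proof because $K_{\widehat C}$ is unbounded and \eqref{e:model} has finite resolution.

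\subsection{Why a Logarithm Is Necessary}

The classical example $xy\log(x^2+y^2)$ has bounded pure second derivatives, while its mixed derivative changes by a constant on every dyadic scale. In the same way, an interaction can be raised from $0$ to order $\ell\log n$ between the relative scales $n^{-1/3}$ and $n^{-1/6}$, within the allowed range of $A$ and $B$. A random direction has overlap about $n^{-1/2}$ with a query. Hence the interaction between two undiscovered directions is exactly zero near every query, although it acts with full strength at the equilibrium. A chain of such links gives the following bound.

\begin{prop}[Lower Bound]\label{prop:lower}
There is an absolute $c_1>0$ with the following property. Let $n^{-1/3}\le\gamma<1$, $\epsilon\le c_0r$, $\kappa\log(r/\epsilon)\le\gamma^{-c_1}$ and $m\le\exp(n^{1/4})$. Under Assumption~\ref{a:stable}, accuracy $\epsilon$ requires
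\[
\Omega\big(\kappa\min\{L/\ell,\log(1/\gamma)\}\log(r/\epsilon)\big)
\]
rounds. This holds even for $C^\infty$ games whose Hessian is Lipschitz with constant $(\ell/r)\gamma^{-2}\sqrt{r/\epsilon}$.
\end{prop}

Hiding a chain in random directions is standard \citep{nemirovski,carmon,diakonikolas}, and the underlying bi-linear chain is of the kind used by \citet{ibrahim} and \citet{zhang}. The closest construction that we know is that of \citet{li}, who hide bi-linear links from higher derivatives with gates that are flat near the origin. Our gate opens gradually over many scales, which allows the link to be much stronger than the curvature of either player.

\section{Deterministic Case: The Role of Smoothness}\label{sec:det}

\subsection{General Stable Games}

Randomness enters our algorithm only through Lemma~\ref{lem:estimate}. Removing it increases the number of rounds exponentially.

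\begin{thm}[Lower Bound: Deterministic Algorithms]\label{thm:det}
Let $\kappa_\theta=\kappa_\omega=2$, $L=\infty$, $n\ge1/c_0$ and $m\le\exp(n^{1/4})$. Under Assumption~\ref{a:stable}, every deterministic algorithm with accuracy $r/20$ needs
\[
\Omega\big((n/\log(mn))^{1/4}\big)
\]
rounds, even on $C^\infty$ games.
\end{thm}

For $m\ge32n$, Theorem~\ref{thm:main} solves the same task in $O(\log n)$ rounds. A single player with condition number $2$ needs only $O(1)$ steps of gradient descent.

\subsection{Games with a Lipschitz Hessian}

If the Hessian is $\rho$-Lipschitz, the interaction cannot drift appreciably below the scale $\ell/\rho$. The number of relevant scales is then $\log\Gamma$, where $\Gamma=\rho r/\ell$.

\begin{thm}[Optimal Rate: Lipschitz Hessian]\label{thm:smooth}
Consider the games that satisfy Assumption~\ref{a:stable} with $L=\infty$ and have a $\rho$-Lipschitz Hessian. Let $\epsilon\le c_0r$.
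\begin{enumerate}
\item[(a)] In every dimension, a deterministic method attains accuracy $\epsilon$ with one Hessian evaluation and $O(\kappa\log(2+\Gamma)\log(r/\epsilon))$ gradient evaluations.
\item[(b)] Suppose that $\kappa\le\Gamma^{c_0}$, $r/\epsilon\le\Gamma^{3/2}$, $n\ge\Gamma$ and $m\le\exp(n^{1/4})$. Then every randomized algorithm with accuracy $\epsilon$ needs $\Omega(\kappa\log\Gamma\log(r/\epsilon))$ rounds.
\end{enumerate}
\end{thm}

\begin{remark}
Newton's method converges quadratically inside $B_2(z_*,\mu/\rho)$. The choice $\epsilon=\mu/\rho$ gives $\Gamma\le r/\epsilon\le\kappa^2\Gamma$. Hence, for $\kappa\le\Gamma^{c_0}$, the dimension-free cost of reaching this ball is $\Theta(\kappa\log^2\Gamma)$, whatever the order of the derivatives used, provided it is at least two. The polynomial dependence on $\rho$ in the second-order literature is therefore avoidable when each player is well conditioned.
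\end{remark}

\section{Conclusions and Future Work}

For algorithms that can measure the interaction term, we found the exact order of the slow-down described by \citet{liang}. The effective size of the interaction is capped at $\ell\log n$, or at $\ell\log\Gamma$ for a Lipschitz Hessian, and neither cap can be lowered. Our bounds count queries and ignore the cost of linear algebra.

Several questions remain. We do not know whether a randomized method that evaluates one Hessian per round can approach the rate of Theorem~\ref{thm:main} without a smoothness assumption. We have not tried to optimize the exponent $1/4$ in Theorem~\ref{thm:det}. Finally, adversarial training uses noisy gradients, and it would be useful to know how much noise Lemma~\ref{lem:estimate} can tolerate.

\appendix
\section{Technical Proofs}\label{sec:proofs}

Replacing $U$ by $-U$ exchanges the players. We use this to assume $q=n$ in Lemmas~\ref{lem:model} and~\ref{lem:estimate}, and $\mu=\mu_\omega\le\mu_\theta$ in Lemma~\ref{lem:solve} and Proposition~\ref{prop:lower}.

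\begin{proof}[Proof of Lemma~\ref{lem:model}]
For $z=(\theta,\omega)$ define
\[
P_z(b)=\nabla_\theta U(\theta,\omega+b)-\nabla_\theta U(z),\qquad Q_z(a)=\nabla_\omega U(\theta+a,\omega)-\nabla_\omega U(z).
\]
The function $U(\cdot,\omega+b)-U(\cdot,\omega)$ has Hessian of norm at most $\ell$. Therefore the mixed difference $U(\theta+a,\omega+b)-U(\theta+a,\omega)-U(\theta,\omega+b)+U(z)$ is within $\ell\|a\|^2/2$ of $\ip a{P_z(b)}$. Likewise it is within $\ell\|b\|^2/2$ of $\ip b{Q_z(a)}$. Hence
\begin{equation}\label{e:adj}
|\ip a{P_z(b)}-\ip b{Q_z(a)}|\le\tfrac\ell2(\|a\|^2+\|b\|^2).
\end{equation}
Let $\|b\|,\|b'\|\le t$. Apply \eqref{e:adj} to $b$, $b'$ and $b+b'$, and maximize over $\|a\|=t$. The terms with $Q_z$ cancel, which leaves
\begin{equation}\label{e:add}
\|P_z(b+b')-P_z(b)-P_z(b')\|\le5\ell t .
\end{equation}
Taking $b=b'$ and telescoping gives, for every integer $j\ge0$,
\begin{equation}\label{e:dyad}
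\|P_z(b)-2^jP_z(2^{-j}b)\|\le3j\ell\|b\| .
\end{equation}
Moreover $P_{z+(0,b')}(b)=P_z(b+b')-P_z(b')$, and $P_z(b)$ is $\ell$-Lipschitz in $\theta$. So \eqref{e:add} also gives
\begin{equation}\label{e:base}
\|P_{z'}(b)-P_z(b)\|\le6\ell t\qquad\text{if }\|z'-z\|\le t,\ \|b\|\le t .
\end{equation}

\emph{Part (b).} Let $z\in\mathcal B$, $\|v\|=1$, $j=\lceil\log_2(2+\rho R/\ell)\rceil$ and $t=2^{-j}R$. Then $\|P_z(tv)/t-C(z)v\|\le\rho t\le\ell$. By \eqref{e:dyad}, $\|P_z(Rv)/R-C(z)v\|\le(3j+1)\ell$. Using this at $z$ and at $z_0$, together with \eqref{e:base}, we get $\|C(z)-C(z_0)\|\le(6j+8)\ell$. Hence $\|\nabla g-K_{C(z_0)}\|\le(6j+9)\ell$ on $\mathcal B$.

\emph{Part (a).} Put $D=2R$ and $P=P_{z_0}$. We begin with a crude linear approximation. Let $C_0$ have columns $P(De_i)/D$. If $\|b\|\le2D$, then $b=\sum_i\beta_iDe_i$ with $\sum_i|\beta_i|\le2\sqrt n$. Applying \eqref{e:adj} to $b$ and to each $De_i$, with $\|a\|=D$, gives
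\[
\|P(b)-C_0b\|\le5\sqrt n\,\ell D .
\]
Let $\xi$ be the sum of two independent uniform points of $B_2(0,D/2)\subset\R^n$, and set
\[
\bar P(b)=\E P_{z_0+(0,\xi)}(b)=\E[P(b+\xi)-P(\xi)],\qquad\bar C=\nabla\bar P(0).
\]
By the divergence theorem, the average of a function over a ball of radius $D/2$ has directional derivatives at most $2n/D$ times its supremum on that ball. Using this twice on $P-C_0$ bounds the second directional derivatives of $\bar P$ on $B_2(0,D)$ by $20n^{5/2}\ell/D$. Since $\bar P(0)=0$, the choice $j=\lceil\log_2(10n^{5/2})\rceil$ gives
\[
\|2^j\bar P(2^{-j}b)-\bar Cb\|\le\ell D\qquad\text{for }\|b\|\le D .
\]
Inequality \eqref{e:dyad} holds for $\bar P$ by averaging. For $z\in\mathcal B$, \eqref{e:base} gives $\|P_z(b)-\bar P(b)\|\le12\ell D$. Thus
\[
\|P_z(b)-\bar Cb\|\le(3j+13)\ell D\qquad\text{for }z\in\mathcal B,\ \|b\|\le D .
\]
Now let $s\le t\le D$ and $\|b\|\le t$. Apply the last bound and \eqref{e:dyad} to $2^ib$, where $i=\lfloor\log_2(D/t)\rfloor$. We obtain
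\[
\|P_z(b)-\bar Cb\|\le\Lambda_0t,\qquad\Lambda_0=\big(6j+26+3\log_2(D/s)\big)\ell .
\]
By \eqref{e:adj}, maximized over $\|b\|=t$, also $\|Q_z(a)-\bar C^Ta\|\le(\Lambda_0+\ell)t$ for $\|a\|\le t$. Finally, let $z'=z+(a,b)\in\mathcal B$ and $t=\max\{\|z'-z\|,s\}$. The two blocks of $g(z')-g(z)$ are within $\ell t$ of $P_z(b)$ and $-Q_z(a)$. This proves \eqref{e:model} with $\Lambda=2\Lambda_0+3\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
We use three standard Gaussian facts \citep{davidson}. The $u$-neighborhood of a set of measure at least $1/2$ has measure at least $1-e^{-u^2/2}$. A standard Gaussian vector in $\R^n$ has norm above $2\sqrt n$ with probability at most $e^{-n/2}$. A standard Gaussian $n\times16n$ matrix has smallest singular value below $2\sqrt n$ with probability at most $e^{-n/2}$.

Let $k=16n$ and draw independent $\xi_1,\dots,\xi_k\sim N(0,I_n)$. Let $b_i$ be the projection of $R\xi_i/\sqrt n$ onto $B_2(0,2R)$. With $2k$ queries we compute
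\[
y_i=\tfrac12\big[\nabla_\theta U(\theta_0,\omega_0+b_i)-\nabla_\theta U(\theta_0,\omega_0-b_i)\big]=:\bar Cb_i+e(b_i).
\]
The map $e$ is odd. By \eqref{e:model}, $\|e(b)\|\le2\Lambda R$ and $\|e(b)-e(b')\|\le\Lambda(\|b-b'\|+s)$.

Fix a unit vector $x\in\R^k$ and let $f(\xi)=\|\sum_ix_ie(b_i)\|$. The summands are independent and centered, so $\E f^2\le4\Lambda^2R^2$, and $f\le3\Lambda R$ with probability at least $1/2$. If $\|\xi-\xi'\|\le8\sqrt n$ in $\R^{nk}$, then
\[
|f(\xi)-f(\xi')|\le\Lambda(8R+\sqrt k\,s)\le12\Lambda R .
\]
Hence $\Pr(f>15\Lambda R)\le e^{-32n}$. A union bound over a $1/2$-net of the unit sphere, of size at most $5^k$, shows that $E=[e(b_1),\dots,e(b_k)]$ has operator norm at most $30\Lambda R$ with probability at least $1-e^{-n}$.

With probability at least $1-(k+1)e^{-n/2}$, no projection is active and $X=[b_1,\dots,b_k]$ has smallest singular value at least $2R$. On both events, the least-squares estimate $\widehat C=[y_1,\dots,y_k]X^+$ satisfies $\|\widehat C-\bar C\|=\|EX^+\|\le15\Lambda$.
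\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Let $K$ be the skew-symmetric matrix of the model. Put
\[
\lambda=\mu_\theta/2,\qquad\nu=\mu_\omega/2,\qquad\chi=\Lambda/\nu,\qquad\eta=1/(16\Lambda),\qquad\delta=1/100 .
\]
Since $2\chi\le(\Lambda/\mu)^3$, we have $(2\chi)^9s\le R$. We check at the end that all points stay in $B_2(z_0,60R)$.

\emph{Step 1: contraction.} Let $h$ be $\sigma$-strongly monotone with zero $z_h$, where $\lambda\le\sigma\le2\Lambda$. Suppose that $h$ satisfies \eqref{e:model} with matrix $K$ and constant $4\Lambda$. Apply \eqref{e:step} to $h$, so that $w=z-\eta(I+\eta K)^{-1}h(z)$ and $z^+=z-\eta h(w)$. Then
\begin{align*}
(I+\eta K)(w-z_h)&=z-z_h-\eta\,[h(z)-K(z-z_h)],\\
w-z^+&=\eta\,[h(w)-h(z)-K(w-z)].
\end{align*}
Since $\|(I+\eta K)^{-1}\|\le1$, these identities give
\begin{equation}\label{e:w}
\|w-z_h\|\le\tfrac54\max\{\|z-z_h\|,s\},\qquad\|w-z^+\|\le\tfrac14\max\{\|w-z\|,s\}.
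\end{equation}
Consequently
\begin{align*}
\|z^+-z_h\|^2&=\|z-z_h\|^2-2\eta\ip{h(w)}{w-z_h}-\|z-w\|^2+\|z^+-w\|^2\\
&\le\|z-z_h\|^2-2\eta\sigma\|w-z_h\|^2-\tfrac{15}{16}\|z-w\|^2+\tfrac1{16}s^2\\
&\le(1-\eta\sigma)\|z-z_h\|^2+\tfrac1{16}s^2 .
\end{align*}
The additive terms accumulate to at most $\chi s^2$. So if $\|z-z_h\|\le d$ and $\delta d\ge\chi s$, then $O(\Lambda/\sigma)$ steps reduce the distance to $\delta d$, and all points stay within $2d$ of $z_h$. By \eqref{e:w} we also have
\begin{equation}\label{e:res}
\|w-z\|\le\tfrac94d,\qquad\|h(w)\|=\|z-z^+\|/\eta\le45\Lambda d\qquad\text{if }\max\{\|z-z_h\|,s\}\le d .
\end{equation}

\emph{Step 2: a small residual.} Given a center $y=(\theta_y,\omega_y)\in B_2(z_*,4R)$, let
\[
h_0(z)=g(z)+\big(-\tfrac\lambda2(\theta-\theta_y),\ \lambda(\omega-\omega_y)\big).
\]
This operator is $\lambda$-strongly monotone. Its zero $w_0$ satisfies $\|w_0-z_*\|\le\|h_0(z_*)\|/\lambda\le4R$. Let $J=\lceil\log_2(\Lambda/\lambda)\rceil\ge2$ and $d=\max\{\|y-w_0\|,\chi s\delta^{-J}\}$. Since $\delta^{-J}\le(2\chi)^7$, we have $d\le8R$.

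Set $y_0=y$. For $j=0,\dots,J-1$, run Step~1 on $h_j$ from $y_j$ to obtain $y_{j+1}$, and put
\[
h_{j+1}(z)=h_j(z)+2^j\lambda(z-y_{j+1}).
\]
Each $h_j$ satisfies the hypotheses of Step~1 with $\sigma=2^j\lambda$, so the total cost is $O(\Lambda/\lambda)$. Let $w_j$ be the zero of $h_j$. Monotonicity of $h_j$ gives $\ip{y_{j+1}-w_{j+1}}{w_{j+1}-w_j}\ge0$. By induction,
\[
\|y_{j+1}-w_{j+1}\|\le\|y_{j+1}-w_j\|\le\delta^{j+1}d .
\]
Let $w=y_J-\eta(I+\eta K)^{-1}h_J(y_J)$. From \eqref{e:res} and $\|y_{j+1}-y_j\|\le(1+\delta)\delta^jd$ we get $\|w-y_j\|\le3\delta^jd$ for all $j$. Therefore
\[
\|h_0(w)\|\le45\lambda(2\delta)^Jd+\sum_{j=1}^J3\cdot2^{j-1}\lambda\delta^jd\le\lambda d/20,\qquad\|w-w_0\|\le d/20 .
\]
If $\|g(w)\|\le\nu R$, then $\|w-z_*\|\le R/2$ and the whole method stops. Suppose not. By the definition of $h_0$, $\|g(w)\|\le\lambda\|w-y\|+\|h_0(w)\|\le2\lambda d$, while $2\lambda\chi s\delta^{-J}\le\nu(2\chi)^9s\le\nu R$. So $d=\|y-w_0\|$, and
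\begin{equation}\label{e:rel}
\|g(w)\|\ge\tfrac\lambda2\|w-y\|-\|h_0(w)\|\ge\tfrac{17}{40}\lambda d\ge4\|h_0(w)\| .
\end{equation}

\emph{Step 3: acceleration.} The function
\[
\Phi(u,\omega)=\max_\theta\big\{\tfrac\lambda2\|\theta-u\|^2-U(\theta,\omega)\big\}
\]
is finite and $\nu$-strongly convex. For any $w=(\theta,\omega)$ put $\zeta=(\theta-\nabla_\theta U(w)/\lambda,\ \omega)$. The maximum defining $\Phi(\zeta)$ is attained at $\theta$, so $\xi=-\nabla U(w)$ is a subgradient of $\Phi$ at $\zeta$. In particular, $z_*$ minimizes $\Phi$. The vector $\xi+\lambda(\zeta-y)$ equals $h_0(w)$ with its first block multiplied by $-2$. For the output of Step~2, \eqref{e:rel} thus gives $\|\xi+\lambda(\zeta-y)\|\le\|\xi\|/2$, and hence
\begin{equation}\label{e:prox}
\ip\xi{y-\zeta}\ge\frac{\|\xi\|^2}{2\lambda},\qquad\|\zeta-y\|\le\frac{3\|\xi\|}{2\lambda}.
\end{equation}
Start from $W_0=0$ and $v_0=\zeta_0=z_0$. At iteration $k$, let $a_k>0$ solve $\lambda a_k^2=W_k+a_k=:W_{k+1}$. Run Step~2 with center $y=(W_k\zeta_k+a_kv_k)/W_{k+1}$, call the resulting pair $(\zeta_{k+1},\xi)$, and set $v_{k+1}=v_k-a_k\xi$. By convexity and \eqref{e:prox},
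\begin{align*}
W_{k+1}\Phi(\zeta_{k+1})-W_k\Phi(\zeta_k)-a_k\Phi(z_*)&\le W_{k+1}\ip\xi{\zeta_{k+1}-y}+a_k\ip\xi{v_k-z_*}\\
&\le\tfrac12\|v_k-z_*\|^2-\tfrac12\|v_{k+1}-z_*\|^2 .
\end{align*}
Summing yields $\nu W_k\|\zeta_k-z_*\|^2+\|v_k-z_*\|^2\le R^2$. Since $W_k\ge k^2/(4\lambda)$, we have $\|\zeta_k-z_*\|\le R/2$ for $k=\lceil4\sqrt{\lambda/\nu}\rceil$. The total cost is $O(\Lambda/\sqrt{\lambda\nu})$.

It remains to locate the points, by induction on $k$. From $a_k\|\xi\|\le2R$ and \eqref{e:prox} we get $\|\zeta_{k+1}-y\|\le3Ra_k/W_{k+1}$. Hence $W_{k+1}\|\zeta_{k+1}-z_*\|\le W_k\|\zeta_k-z_*\|+4a_kR$. So every $\zeta_k$, and every center, lies in $B_2(z_*,4R)$. All points used in Step~2 lie within $5d\le40R$ of the center, and thus in $B_2(z_0,60R)$.
\end{proof}

The two lower bounds share the following notation. Let $N$ be a positive multiple of $4$. Let $u_1,\dots,u_N$ be orthonormal, with $u_i\in\R^p\times\{0\}$ for odd $i$ and $u_i\in\{0\}\times\R^q$ for even $i$. Write $x_i=\ip{u_i}z$, and let $\Pi_i$ project onto the orthogonal complement of $u_1,\dots,u_i$. For $\nu_1\ge\nu_2>0$ put
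\[
U_0(z)=\tfrac{\nu_1}2\|\theta\|^2-\tfrac{\nu_2}2\|\omega\|^2-\beta x_1 .
\]
Fix a $C^\infty$ nondecreasing function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We use two elementary facts. First, a uniform unit vector $u\in\R^k$ satisfies $\Pr(|\ip uv|>t\|v\|)\le2e^{-kt^2/2}$. Second, if $f(0)=0$, $\nabla f(0)=0$ and $\|\nabla^2f\|\le b$, then the product rule gives, with $\tau=\log\|v\|+\text{const}$,
\begin{equation}\label{e:slow}
\big\|\nabla^2[F(\tau)f(v)]-F(\tau)\nabla^2f(v)\big\|\le3b\,\big(|F'(\tau)|+|F''(\tau)|\big).
\end{equation}

\begin{lem}[Bi-Linear Chain]\label{lem:chain}
Let $\Lambda,\bar r>0$ and $H=\Lambda/\sqrt{\nu_1\nu_2}$. There are positive numbers $\beta,\bar x_1,\dots,\bar x_N$, independent of the $u_i$, such that $\bar z=\sum_i\bar x_iu_i$ has norm $\bar r$ and is the equilibrium of $U_0+\Lambda\sum_{i<N}(-1)^{i+1}x_ix_{i+1}$. Moreover
\begin{gather}
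\bar x_N\ge\frac{e^{-N/H}\bar r}{\sqrt N},\qquad\|\Pi_{N/2}\bar z\|\ge\tfrac12e^{-N/H}\bar r,\label{e:tail}\\
\bar x_i^2+\bar x_{i+1}^2\ge\frac{\nu_2}{4N\nu_1}\big(\bar x_N^2+\|\Pi_{i-1}\bar z\|^2\big)\qquad(1\le i<N).\label{e:open}
\end{gather}
\end{lem}

\begin{proof}
Extend $\nu_i$ with period two, and let $\xi_i=\sqrt{\nu_i}\,\bar x_i$ and $\xi_{N+1}=0$. Stationarity in $x_i$, for $2\le i\le N$, reads $\xi_{i-1}=\xi_{i+1}+\xi_i/H$. Solve backwards from $\xi_N>0$, scale so that $\|\bar z\|=\bar r$, and put $\beta=\nu_1\bar x_1+\Lambda\bar x_2$.

The sums $s_i=\xi_i+\xi_{i+1}$ satisfy $s_i\le s_{i-1}\le(1+1/H)s_i$. Hence $\bar x_j\le s_i/\sqrt{\nu_2}$ for $j\ge i$, and in particular $\bar x_j\le e^{N/H}\bar x_N$ for all $j$. The recursion also gives $\bar x_j\ge\bar x_N$ for even $j$. These two bounds prove \eqref{e:tail}. For \eqref{e:open}, the left side is at least $s_i^2/(2\nu_1)$, and the bracket on the right is at most $2Ns_i^2/\nu_2$.
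\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Parameters.} Let $c_2,c_3\ge1$ be large absolute constants, fixed below. Put $\nu_1=\frac43\mu_\theta$, $\nu_2=\frac43\mu_\omega$ and
\[
M=\tfrac16\log\tfrac1\gamma,\qquad\Lambda=\min\Big\{\frac L4,\frac{\ell M}{c_2}\Big\},\qquad H=\frac\Lambda{\sqrt{\nu_1\nu_2}},\qquad N=4\Big\lfloor\frac H8\log\frac r\epsilon\Big\rfloor .
\]
We have $\ell/\mu\le\kappa^2$, $\Lambda/\mu\le\kappa^2M$ and $N\le\kappa M\log(r/\epsilon)$. For small $c_1$, the hypothesis $\kappa\log(r/\epsilon)\le\gamma^{-c_1}$ forces $\gamma$ to be small and implies
\begin{equation}\label{e:par}
M\ge c_2\max\{1,\log(\ell/\mu)\},\qquad c_3N\Lambda\sqrt\gamma\le\mu/20 .
\end{equation}
Thus $\Lambda\ge\ell/4$, $H\ge3/8$ and $N\sqrt\gamma\le\mu/(5\ell)$. Since $\epsilon\le c_0r$, we have $N\ge4$, and $N$ has the order claimed in the proposition. Also $e^{-N/H}\ge\sqrt{\epsilon/r}$. Take $\beta$ and $\bar z$ from Lemma~\ref{lem:chain} with $\bar r=r$.

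\emph{One link.} For $(x,y)\in\R^2$ and $S>0$, let $\varrho=\sqrt{x^2+y^2}$ and $\tau=\log(\varrho/(\gamma S))$. Define
\begin{align*}
\alpha(\tau)&=\frac\mu{20}\Big(\frac\ell\mu\Big)^{\phi(\tau/M)-\phi(\tau/M-2)},\\
V(x,y,S)&=\frac12\Big(\alpha(\tau)-\frac\mu{20}\Big)(x^2-y^2)+\Lambda\,\phi(\tau/M-1)\,xy .
\end{align*}
As $\tau$ runs from $0$ to $3M$, the link raises the curvature of both players, then turns on the interaction, and then lowers the curvature again. In particular $V$ is $C^\infty$, and
\begin{equation}\label{e:gate}
V=0\quad\text{if }\varrho\le\gamma S,\qquad V=\Lambda xy\quad\text{if }\varrho\ge\sqrt\gamma\,S .
\end{equation}
By \eqref{e:par}, $|\alpha'|+|\alpha''|\le c\alpha/c_2$. The first two derivatives of $\Lambda\phi(\tau/M-1)$ are at most $c\ell/c_2$, and they vanish unless $\alpha=\ell/20$. By \eqref{e:slow}, for large $c_2$ the Hessian of $V$ in $(x,y)$ is within $\alpha/2$ of the Hessian computed with $\tau$ frozen. Since $\alpha\le\ell/20$, this gives
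\begin{equation}\label{e:blocks}
V_{xx},\,-V_{yy}\in\Big[-\frac\mu{20},\frac{3\ell}{40}\Big],\qquad|V_{xy}|\le\Lambda+\frac\ell{40}.
\end{equation}
Direct differentiation also shows that a derivative of order $j$ in $(x,y)$ and order $k$ in $S$ obeys
\begin{equation}\label{e:der}
|\partial_{x,y}^j\partial_S^kV|\le c\Lambda\varrho^{2-j}S^{-k}\qquad(j+k\le3).
\end{equation}

\emph{The game.} Let $S_i(z)=(\bar x_N^2+\|\Pi_{i-1}z\|^2)^{1/2}$, and define
\[
U^{(t)}(z)=U_0(z)+\sum_{1\le i<t}(-1)^{i+1}V\big(x_i,x_{i+1},S_i(z)\big),\qquad U=U^{(N)} .
\]
Note that $U^{(t)}$ depends only on $u_1,\dots,u_t$, and that $\|\nabla^kS_i\|\le cS_i^{1-k}$ for $k\le3$. In the Hessian of a link, the terms that differentiate $S_i$ vanish unless $\varrho\le\sqrt\gamma S_i$. By \eqref{e:der} they have norm at most $c\Lambda\varrho/S_i\le c_3\Lambda\sqrt\gamma$. By \eqref{e:par}, their sum over all links has norm at most $\mu/20$.

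The remaining terms form a tridiagonal matrix in the coordinates $x_i$. Each $x_i$ appears in at most two links, and each link joins opposite players. So \eqref{e:blocks} places the spectrum of $A$ in
\[
\Big[\tfrac43\mu_\theta-\tfrac3{20}\mu,\ \tfrac43\mu_\theta+\tfrac3{20}\ell+\tfrac1{20}\mu\Big]\subset[\mu_\theta,\ell].
\]
The same argument applies to $B$, and $\|C\|\le2\Lambda+\ell/20+\mu/20\le L$.

At $\bar z$, \eqref{e:open} gives $(x_i^2+x_{i+1}^2)/S_i^2\ge\mu/(2N\ell)>\gamma$ for every link. By \eqref{e:gate}, $U$ coincides near $\bar z$ with the bi-linear chain. Hence $z_*=\bar z$, and Assumption~\ref{a:stable} holds.

The third derivative of a link vanishes unless $\gamma S_i\le\varrho\le\sqrt\gamma S_i$. There it has norm at most $c_3\Lambda/\varrho\le c_3\Lambda/(\gamma\bar x_N)$, by \eqref{e:der}. By \eqref{e:tail} and \eqref{e:par}, the Hessian of $U$ is Lipschitz with constant at most
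\[
\frac{c_3N\Lambda}\gamma\cdot\frac{\sqrt N}r\sqrt{\frac r\epsilon}\le\frac\ell r\gamma^{-2}\sqrt{\frac r\epsilon}.
\]

\emph{One new direction per round.} Draw the odd and the even $u_i$ as independent uniformly random orthonormal systems. Consider an algorithm with $T=N/2$ rounds, and regard its output $\hat z$ as a query of round $T+1$. In an auxiliary run, answer round $t$ using $U^{(t)}$. The queries of round $t$ then depend only on the seed and on $u_1,\dots,u_{t-1}$. Given these, each $u_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of the range of $\Pi_{t-1}$, of dimension at least $n/2$. Therefore, with probability at least $1-2mN^2e^{-n\gamma^2/16}\ge0.9$,
\begin{equation}\label{e:hide}
|\ip{u_j}z|\le\tfrac\gamma2\|\Pi_{t-1}z\|\qquad\text{for all $t\le T+1$, all queries $z$ of round $t$, and all $j\ge t$.}
\end{equation}
Assume \eqref{e:hide}, and let $z$ be a query of round $t$. For $i\ge t$, since $N\gamma^2\le1$,
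\[
x_i^2+x_{i+1}^2\le\tfrac{\gamma^2}2\|\Pi_{t-1}z\|^2<\gamma^2\Big(\bar x_N^2+\big(1-\tfrac{N\gamma^2}4\big)\|\Pi_{t-1}z\|^2\Big)\le\gamma^2S_i^2 .
\]
By \eqref{e:gate}, $U=U^{(t)}$ near $z$. By induction on $t$, the auxiliary run is the true run on $U$.

Let $v=\Pi_Tz_*$. By \eqref{e:hide}, $|\ip v{\hat z}|\le\frac\gamma2\sqrt N\|v\|\|\Pi_T\hat z\|\le\frac12\|v\|\|\Pi_T\hat z\|$. Hence, by \eqref{e:tail},
\[
\|\hat z-z_*\|\ge\|\Pi_T\hat z-v\|\ge\tfrac{\sqrt3}2\|v\|\ge\tfrac{\sqrt3}4\sqrt{\epsilon r}>\epsilon .
\]
By averaging, there is a fixed choice of the $u_i$ on which the algorithm fails with probability at least $0.9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:lower} with $\gamma=n^{-1/3}$.

For the upper bound, start at the origin with $R=r$ and halve $R$ a total of $\lceil\log_2(r/\epsilon)\rceil$ times. If $L\le\ell\log n$, the zero matrix is a $(2L,0)$-model everywhere, and Lemma~\ref{lem:solve} applies directly. Otherwise, let $z_0$ be the current point and $s=n^{-27}R$. By Lemma~\ref{lem:model}(a) and Lemma~\ref{lem:estimate}, one round produces a $(\Lambda,s)$-model on $B_2(z_0,60R)$ with $\Lambda=c\,\ell\log n$. For small $c_0$ the hypotheses force $n$ to be large and $\Lambda/\mu\le c\kappa^2\log n\le n$. So Lemma~\ref{lem:solve} halves $R$ in $O(\kappa\log n)$ further rounds. The total failure probability is at most $\lceil\log_2(r/\epsilon)\rceil(16n+2)e^{-n/2}\le1/3$.
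\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We use the extension theorem of \citet{wells}. Let $Z$ be a finite subset of a Euclidean space, and suppose that the data $(f_z,G_z)_{z\in Z}$ satisfy
\[
f_{z'}-f_z-\tfrac12\ip{G_z+G_{z'}}{z'-z}\le\tfrac\delta4\|z'-z\|^2-\tfrac1{4\delta}\|G_{z'}-G_z\|^2\qquad(z,z'\in Z).
\]
Then some function with $\delta$-Lipschitz gradient has these values and gradients on $Z$. For data taken from a quadratic function the left side is zero, so it suffices that $\|G_{z'}-G_z\|\le\delta\|z'-z\|$ on $Z$.

Scale so that $\ell=4/3$ and $\mu=2/3$. Let $\gamma=4\sqrt{\log(2mn)/n}$, and let $N$ be the largest multiple of $4$ with $400N^2\gamma\le1$. Then $N=\Theta((n/\log(mn))^{1/4})$. Use Lemma~\ref{lem:chain} with $\nu_1=\nu_2=1$, $\Lambda=N$ and $\bar r=r/2$, and put $\delta=2N\gamma$, so that $2N\delta\le1/100$.

Consider a deterministic algorithm with $T=N/2$ rounds, and regard its output $\hat z$ as a query of round $T+1$. Let $Z_t$ consist of the origin and all queries of rounds at most $t$. For $t=1,\dots,N$, once $Z_t$ is known, choose a unit vector $u_t$ in the appropriate player's space, orthogonal to its predecessors, such that
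\begin{equation}\label{e:jl}
|\ip{u_t}{z-z'}|\le\gamma\|z-z'\|\qquad(z,z'\in Z_t).
\end{equation}
A random choice fails with probability at most $2(mn+1)^2e^{-n\gamma^2/4}<1$, so such a vector exists.

Once $u_i$ and $u_{i+1}$ are chosen, we build a link $\psi_i$ as follows. Let $f=\Lambda x_ix_{i+1}$. By \eqref{e:jl}, $\nabla f$ is $\delta$-Lipschitz on $Z_i$. Wells' theorem gives $\tilde f$ with $\delta$-Lipschitz gradient such that $f-\tilde f$ and its gradient vanish on $Z_i$. The diagonal Hessian blocks of $f$ are zero, so those of $f-\tilde f$ have norm at most $\delta$ almost everywhere. Also $\|\nabla\tilde f(z)\|\le\delta\|z\|$, because $0\in Z_i$.

Multiply $f-\tilde f$ by $\prod_{z'\in Z_i}\phi(2+M^{-1}\log\|z-z'\|)$. For large $M$, this factor differs from $1$ only on disjoint balls of radius $e^{-M}$, and it vanishes near $Z_i$. By \eqref{e:slow}, the bound on the diagonal blocks increases by $O(\Lambda/M)$, and the gradient changes uniformly by $O(\Lambda e^{-M})$. Take $M$ large, and then convolve with a smooth kernel of sufficiently small support. The result is a $C^\infty$ function $\psi_i$ that vanishes near $Z_i$ and satisfies
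\[
\|\nabla_{\theta\theta}\psi_i\|\le2\delta,\qquad\|\nabla_{\omega\omega}\psi_i\|\le2\delta,\qquad\|\nabla\psi_i(z)-\nabla f(z)\|\le\delta(\|z\|+\bar r).
\]

Answer round $t$ using $U^{(t)}=U_0+\sum_{i<t}(-1)^{i+1}\psi_i$, and let $U=U^{(N)}$. Since $\psi_i$ vanishes near $Z_t$ for $i\ge t$, all answers are those of $U$. The blocks $A$ and $B$ of $U$ are within $2N\delta\le1/100$ of the identity, and $\|g(\bar z)\|\le2N\delta\bar r\le\bar r/100$. Hence $\|z_*-\bar z\|\le\bar r/99$, and Assumption~\ref{a:stable} holds.

Suppose that $\|\hat z-z_*\|\le r/20$. Then $\|\hat z-\bar z\|\le0.12\,\bar r$, and so $\|\hat z\|\le2\bar r$. By \eqref{e:jl}, the projection of $\hat z$ onto the span of $u_{T+1},\dots,u_N$ has norm at most $2\sqrt N\gamma\bar r\le0.01\,\bar r$. By \eqref{e:tail}, the projection of $\bar z$ has norm at least $\bar r/(2e)>0.18\,\bar r$. This is a contradiction, so more than $N/2$ rounds are needed.
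\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
(a) Evaluate $C(0)$. By Lemma~\ref{lem:model}(b), it is a $(\Lambda,0)$-model on $B_2(0,62r)$ with $\Lambda=c\,\ell\log(2+\Gamma)$. This ball contains $B_2(z_0,60R)$ whenever $\|z_0-z_*\|\le R\le r$. Apply Lemma~\ref{lem:solve} $\lceil\log_2(r/\epsilon)\rceil$ times.

(b) Take $\gamma=\Gamma^{-1/8}\ge n^{-1/3}$. For small $c_0$, the bound $2\le\kappa\le\Gamma^{c_0}$ forces $\Gamma$ to be large, and $\kappa\log(r/\epsilon)\le\frac32\Gamma^{c_0}\log\Gamma\le\gamma^{-c_1}$. Proposition~\ref{prop:lower} gives the claimed number of rounds. The Hessians of its games are Lipschitz with constant at most $(\ell/r)\Gamma^{1/4}\Gamma^{3/4}=\rho$.
\end{proof}

\end{document}
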